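# Understanding Propagation Invariance in ReLU Networks: Exact Interval Bounds and Spurious Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified training with interval bound propagation (IBP) pushes networks towards *propagation invariance*, where interval bounds are exact. What this property demands is understood for linear networks and univariate functions, but not for ReLU networks with several inputs. In this work, we show that it is governed by the landscape an attacker faces. We first prove that a spurious local maximum behind a barrier of height $\beta$ forces an IBP error of at least $\beta/(4K+2)$ on some box, where $K$ counts unstable neurons, regardless of depth, weights, and input dimension. We then establish a dichotomy. If a continuous target has a spurious maximum, the least IBP error of $N$-neuron networks approximating it is $\Theta(1/N)$, a rate that four hidden layers attain and no depth improves. If it has none and is free of ties, it can be approximated by networks whose IBP upper bounds are exact. Finally, we quantify the resulting regularization in dimension $d$. Invariance at radius $\epsilon$ (i) limits the total influence of a classifier on each such box to $\sqrt d$, (ii) costs a worst-case uniform error of $\Theta(\Lambda\epsilon)$ on $\Lambda$-Lipschitz targets, and (iii) is achievable with polynomial overhead at error $O(d\Lambda\epsilon)$.

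## 1 Introduction

Robustness guarantees for neural networks rest on bounding their outputs over sets of inputs. IBP (Mirman et al., 2018; Gowal et al., 2018) is among the loosest ways of doing so, yet it underlies the most successful certified training methods (Shi et al., 2021; Müller et al., 2023).

**Propagation Invariance** Mao et al. (2024) offer an explanation: IBP training changes the network until IBP is nearly exact on it. They call the limiting property propagation invariance, characterize it for deep linear networks, and propose that the constraints it imposes cause the loss of accuracy in certified training. For ReLU networks, their evidence comes mainly from a local measure of tightness.

The theory for ReLU networks consists of two extremes. Every continuous function can be approximated by networks on which IBP is *almost* exact (Baader et al., 2020; Wang et al., 2022), but the known constructions grow rapidly as the error shrinks. For *exact* bounds, univariate monotone functions can be represented, while $|x|$ and $\max(x,y)$ cannot (Mirman et al., 2022; Baader et al., 2024). This leaves open which multivariate functions are compatible with exact bounds, and what it costs to approach exactness for all others.

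**This Work** We show that both questions turn on one property: whether the function has a spurious local maximum when restricted to a box. Such a maximum is what traps a local attack. The obstruction to exact interval certification is therefore also an obstruction to attacking by local search.

Concretely, we prove that:

- (i) IBP is exact if and only if it never uses two paths of opposite sign from the same input (Theorem 3.1).
- (ii) Spurious maxima force an IBP error inversely proportional to the number of unstable neurons, at any depth (Theorem 3.3).
- (iii) For tie-free targets there is no other obstruction to exact upper bounds. The optimal error with $N$ neurons is either eventually zero or $\Theta(1/N)$ (Theorem 3.6, our main result).
- (iv) Invariance constrains the labels inside a box, whatever the network size (Theorem 3.8). It costs only smoothing at the scale of the box, so perfect *local* tightness places no restriction on the functions that can be approximated (Theorem 3.9).

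The converse in (iii) concerns upper bounds, which are what certification uses, and it needs the tie-freeness assumption of Definition 3.5. None of the lower bounds needs this assumption.

## 2 Background

We work on $X=[0,1]^d$ and write $\|\cdot\|$ for the supremum norm of functions on $X$. A *box* is a set $B=\prod_i[l_i,u_i]\subseteq X$, where $l_i=u_i$ is allowed. Its *radius* is $\max_i(u_i-l_i)/2$. We write $\operatorname{box}(p,q)$ for the smallest box containing $p$ and $q$, and $\sigma(z)=\max(z,0)$.

**Networks** A network is a directed acyclic graph, so skip connections are allowed. Each neuron $v$ computes a pre-activation $z_v=b_v+\sum_{v'}w_{vv'}h_{v'}$ from inputs and earlier neurons. It outputs $h_v=\sigma(z_v)$, or $h_v=z_v$ if it is linear. The output neuron is linear and computes a scalar $g(x)$, for example a logit difference. The *size* of a network is its number of ReLU neurons.

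**Interval Bound Propagation** starts from the intervals $[l_i,u_i]$ and computes
$$\overline z_v=b_v+\sum_{w_{vv'}>0}w_{vv'}\overline h_{v'}+\sum_{w_{vv'}<0}w_{vv'}\underline h_{v'},$$
with the symmetric formula for $\underline z_v$. It then applies the activation to both bounds. At the output, this yields an interval $[\underline g(B),\overline g(B)]\supseteq g(B)$. All bounds are continuous in $(l,u)$ and are exact when $B$ is a point. As $B$ grows, upper bounds can only increase and lower bounds can only decrease. A ReLU neuron is *unstable* on $B$ if $\underline z_v<0<\overline z_v$.

**Propagation Invariance** We measure the imprecision of IBP by
$$\operatorname{gap}(g,B)=\overline g(B)-\max_B g,\qquad \operatorname{gap}_\epsilon(g)=\max_{B\text{ of radius}\le\epsilon}\operatorname{gap}(g,B).$$
Upper bounds on logit differences determine both the certificate and the IBP training loss. Lower bounds are covered by passing to $-g$. For $\epsilon>0$, we call $g$ *propagation invariant at radius $\epsilon$* if $\operatorname{gap}_\epsilon(g)=\operatorname{gap}_\epsilon(-g)=0$. The case $\epsilon=1/2$ covers all boxes and is the notion of Mao et al. (2024) on $X$. Their *local tightness* is the ratio of the true to the IBP output width for infinitesimal boxes.

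## 3 Understanding Propagation Invariance

We begin with a condition on the weights that is equivalent to exactness. We then turn to the computed function, show that spurious maxima force imprecision, and prove matching constructions. Finally, we quantify the regularization that invariance imposes. Proofs are given in Appendix B.

### 3.1 Conditions on the Weights

Consider a path from an input to the output along nonzero weights. Its *sign* is that of the product of its weights. At a ReLU neuron $v$ on the path, the *relevant bound* is $\overline z_v$ if the weights from $v$ to the output have a positive product, and $\underline z_v$ otherwise. The path is *live* on $B$ if all its relevant bounds are positive.

**Theorem 3.1 (Exactness Criterion).** *A network satisfies $\operatorname{gap}_\epsilon(g)=0$ if and only if no box of radius at most $\epsilon$ has two live paths of opposite sign that start at the same input.*

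In a linear network every path is live, and we recover the sign condition of Mao et al. (2024). ReLUs add freedom, because they can switch conflicting paths off. As a result, invariant classifiers need not be monotone, even after flipping coordinates. On $[-1,1]^3$, consider
$$g(x,y,w)=w+\sigma\big(y-\sigma(-x)\big)-\sigma\big(-y-\sigma(-x)\big).$$
Only $x$ has paths of both signs. One can be live only if the upper endpoint of $y$ is positive, and the other only if it is negative. For $-g$, the same holds with the lower endpoint. Thus $g$ is invariant on all boxes. Yet, as $x$ goes from $-1$ to $0$, its sign rises at $(y,w)=(1,-\frac12)$ and falls at $(y,w)=(-1,\frac12)$.

### 3.2 Spurious Maxima Force Imprecision

We now identify the restriction that does hold for every invariant network.

**Definition 3.2.** For a continuous $f$, the *barrier* $\beta(f,B)$ is the supremum of $s-t$ over all $t<s$ such that $\{x\in B:f(x)\ge s\}$ meets two connected components of $\{x\in B:f(x)\ge t\}$. It is $0$ if there are no such $s,t$. We say that $f$ has a *spurious maximum* on $B$ if $\beta(f,B)>0$, and is *unimodal* on $B$ otherwise. We write $\beta_\epsilon(f)$ for the supremum of $\beta(f,B)$ over boxes of radius at most $\epsilon$.

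Intuitively, the barrier is how far a local attack may have to descend to get from one peak to another. Peaks on the boundary of the box count, as do separated peaks of equal height. Unimodality means that all superlevel sets are connected (Lemma B.2).

**Theorem 3.3 (Barrier Bound).** *If a network $g$ has $K$ unstable neurons on a box $B$, then some box $B'\subseteq B$ satisfies*
$$\operatorname{gap}(g,B')\ \ge\ \frac{\beta(g,B)}{4K+2}.$$

The bound does not involve the depth, the weights, or the dimension. The reason is that each IBP bound changes sign at most once along a nested chain of boxes, although the network itself may have exponentially many linear regions. We build a chain of $2K+2$ boxes, each of which touches two different peaks at opposite corners. Between some two consecutive boxes IBP is affine. There it must *add* the gains from the two peaks, while the true bound takes their *maximum*.

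Read in the other direction, Theorem 3.3 says that precise interval bounds constrain the attack landscape. If IBP errs by at most $\gamma$ on all sub-boxes of $B$, no barrier in $B$ exceeds $(4K+2)\gamma$.

### 3.3 Width and Depth

Next, we show that an error of order $1/N$ is always attainable by widening a network of fixed depth. All piecewise linear functions below are continuous and have finitely many pieces.

**Theorem 3.4 (Precision from Width).** *For every piecewise linear $f$ on $X$ there is a constant $C_f$ with the following property. For every $\eta\in(0,1]$, some network $g$ with four hidden layers and size at most $C_f/\eta$ satisfies, on every box $B$,*
$$|\overline g(B)-\max_Bf|\le\eta\qquad\text{and}\qquad|\underline g(B)-\min_Bf|\le\eta.$$
*If max-pooling gates are allowed, $f$ is computed exactly by a network that is invariant on all boxes.*

The constructions of Baader et al. (2020) and Wang et al. (2022) refine a grid as $\eta$ decreases, so their exponent of $1/\eta$ grows with $d$. Here the exponent is $1$ in every dimension, although $C_f$ may be very large. The last statement locates the obstruction of Theorem 3.3 in the element-wise activation. Smooth element-wise activations suffer from it as well (Appendix A).

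### 3.4 A Dichotomy for the IBP Error

It remains to decide when the error can be removed entirely.

**Definition 3.5.** A level $t$ is *regular* for $f$ if, on every box $B$ with $\max_Bf=t$, each connected set of maximizers is a single point. We call $f$ *tie-free* if its regular levels are dense in $\mathbb R$.

This excludes flat ridges that persist over a whole interval of levels. It permits multiple isolated maximizers, and plateaus at countably many levels. Every univariate function is tie-free, and so is every piecewise linear function after adding almost any linear function (Appendix A).

Let $\Gamma_N(f,\delta,\epsilon)$ be the infimum of $\operatorname{gap}_\epsilon(g)$ over networks $g$ of any depth with size at most $N$ and $\|g-f\|\le\delta$.

**Theorem 3.6 (Dichotomy).** *Let $f$ be continuous on $X$ and let $\epsilon>0$.*

*(i) Suppose $\beta_\epsilon(f)>0$ and $0<\delta<\beta_\epsilon(f)/2$. Then there is a constant $C$ such that, for all sufficiently large $N$,*
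$$\frac{\beta_\epsilon(f)-2\delta}{4N+2}\ \le\ \Gamma_N(f,\delta,\epsilon)\ \le\ \frac CN .$$
*The lower bound holds for every $N$, and the upper bound is attained with four hidden layers.*

*(ii) Suppose $f$ is tie-free and $\beta_{\epsilon'}(f)=0$ for some $\epsilon'>\epsilon$. Then, for every $\delta>0$, some network $g$ with three hidden layers has $\|g-f\|\le\delta$ and $\operatorname{gap}_\epsilon(g)=0$.*

Taking $\epsilon=1/2$ gives a characterization.

**Corollary 3.7.** *A tie-free continuous function is a uniform limit of ReLU networks whose IBP upper bounds are exact on all boxes if and only if it has no spurious maximum on any box. The "only if" direction holds for all continuous functions.*

For tie-free targets on all boxes, there is thus no intermediate regime: the error either vanishes at finite size or decays exactly like $1/N$. The theorem concerns expressivity and not optimization. It nevertheless parallels the experiments of Mao et al. (2024), where additional width brought diminishing gains and depth beyond a few layers brought none.

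### 3.5 How Strongly Does Invariance Regularize?

For $h\colon\{0,1\}^d\to\{0,1\}$, the *influence* $\operatorname{Inf}_i(h)$ is the probability that flipping bit $i$ of a uniform input changes $h$. The total influence $\sum_i\operatorname{Inf}_i(h)$ can be as large as $d$.

**Theorem 3.8 (Regularization of Labels).** *Let $g$ be propagation invariant at radius $\epsilon$, and let $h=\mathbf 1[g\ge0]$ on the corners of a box of radius at most $\epsilon$. Then some monotone Boolean function has the same mean and the same influences as $h$. In particular,*
$$\sum_i\operatorname{Inf}_i(h)\le\sqrt d,$$
*and $h$ agrees with the parity labeling on at most a fraction $\frac12+\frac1{2\sqrt d}$ of the corners.*

The bound $\sqrt d$ is tight up to a constant, since majority is computed by a linear network. Parity, in contrast, needs only $d$ neurons without the invariance constraint. Invariance can therefore reduce *standard* accuracy from perfect to nearly chance, and no increase in size prevents this.

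However, this regularization acts only at the scale of the propagated boxes.

**Theorem 3.9 (Cost of Invariance).** *Let $f$ be $\Lambda$-Lipschitz on $X$ with respect to $\ell_\infty$, with $\Lambda>0$, and let $0<\epsilon\le1/2$.*

*(i) Some network $g$ is invariant at radius $\epsilon$ and has $\|g-f\|\le11\Lambda\epsilon$. For $f=\Lambda|x_1-\frac12|$, no such network has error below $\Lambda\epsilon/2$.*

*(ii) If $f$ is a network of size $n$, some network $g$ of size $(d+1)n+O(d/\epsilon)$ is invariant at radius $\epsilon$ and has $\|g-f\|\le24(d+1)\Lambda\epsilon$.*

By (ii), every network can be approximated within $\delta$, at size $(d+1)n+O(d^2\Lambda/\delta)$, by one whose local tightness equals $1$ wherever it is defined. High local tightness alone therefore cannot force a loss of accuracy. The constraint comes from exactness at a finite radius.

## 4 Related Work

Mao et al. (2024) introduce propagation invariance and tightness, and Theorem 3.1 extends their linear sign condition to ReLU networks. Mirman et al. (2022) show that points of non-invertibility, as in $|x|$, rule out exact IBP. Baader et al. (2024) represent univariate monotone functions exactly and prove that $\max(x,y)$ has no exact representation under any single-neuron relaxation. These impossibility results are qualitative. Theorem 3.3 is quantitative and extends to approximations of the target, and Theorem 3.6 adds a multivariate converse. Mao et al. (2026) obtain exact bounds for all piecewise linear functions using multi-neuron relaxations.

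Our constructions use the slicing into levels and the sums of local bumps of Baader et al. (2020) and Wang et al. (2022). The new point is that these networks can have *zero* gap. The $d+1$ shifted grids in Theorem 3.9 are a classical device (Ostrand, 1965). The extension to reversed intervals in Theorem 3.4 follows the idea of Kaucher (1980).

Treating interval evaluation as a monotone computation parallels the analysis of hazards by Ikenmeyer et al. (2018). Bakaev et al. (2025) show that ReLU networks with non-negative weights cannot compute $\max(x,y)$, and they also exploit regions on which all gates are affine. Their networks are convex, whereas IBP bounds in general are not.

Unimodality on all faces of a discrete cube is studied by Hammer et al. (1988). The proof of Theorem 3.8 adapts reduction and shifting arguments from the theory of lopsided sets (Lawrence, 1983; Bandelt et al., 2006).

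## 5 Conclusion

We showed that spurious maxima are the obstruction to exact interval upper bounds. When they are present, the best IBP error decays like the inverse of the network size, and depth cannot improve this rate. When they are absent and the target is tie-free, exact upper bounds are attainable. Invariance regularizes strongly within the propagated boxes, but costs only smoothing at their scale.

Our results concern the worst box of bounded radius and make no claim about training dynamics. We have not determined whether tie-freeness can be dropped from Theorem 3.6(ii), nor proved a converse for upper and lower bounds simultaneously.

## A Additional Theoretical Results

**Tie-Free Functions** For $d=1$, an irregular level is the value of $f$ on a nontrivial interval. There are only countably many such values, so $f$ is tie-free.

Now let $f$ be piecewise linear on a finite subdivision of $X$ into polytopes $R$, and let $a\in\mathbb R^d$. The maximizers of $f+\langle a,\cdot\rangle$ on a box $B$ form a union of faces of the polytopes $R\cap B$. If there are infinitely many maximizers, this union contains an edge. Its direction $v$ satisfies $\langle\nabla f|_R+a,v\rangle=0$. Only finitely many edge directions can occur, independently of $B$. Hence, for $a$ outside finitely many hyperplanes, every level is regular.

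Finally, Corollary 3.7 covers all continuous concave functions, with or without ties. Indeed, for $c>0$, the function $f-c\sum_i x_i^2$ has convex superlevel sets and a unique maximizer on each box.

**Smooth Activations** Suppose the activations are nondecreasing and continuously differentiable. Then exactness on all sub-boxes of $B$ still implies $\beta(g,B)=0$. Otherwise, build the chain from the proof of Theorem 3.3 with $m$ steps, for large $m$. In some step the endpoints move by at most $d/m$ in $\ell_1$. As $\overline g$ is continuously differentiable in $(l,u)$, the two sides of (2) then differ by $o(1/m)$. Exactness makes them differ by $(s-t)/m$, a contradiction.

## B Deferred Proofs

We first collect three elementary lemmas.

**Lemma B.1.** *Let $B_0\subseteq B_1$. Suppose that no pre-activation bound of a ReLU neuron is negative on one of these boxes and positive on the other. Then each such bound is non-negative on all boxes between $B_0$ and $B_1$, or non-positive on all of them. On these boxes, all IBP bounds are affine in $(l,u)$.*

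*Proof.* Each bound is monotone under inclusion, which gives the first claim. Every application of $\sigma$ is therefore the identity or zero throughout, and all other operations are affine. ∎

**Lemma B.2.** *Let $f,g$ be continuous. (a) We have $\beta(f,B)=0$ if and only if $\{x\in B:f(x)\ge s\}$ is connected or empty for every $s$. (b) We have $\beta(g,B)\ge\beta(f,B)-2\|f-g\|$.*

*Proof.* All sets are taken within $B$.

(a) Connected superlevel sets clearly give $\beta=0$. Conversely, let $\beta=0$ and $\{f\ge s\}\neq\emptyset$. For each $t<s$, this set lies in one component $C_t$ of $\{f\ge t\}$. The $C_t$ are nested, compact, and connected. Hence their intersection, which equals $\{f\ge s\}$, is connected.

(b) Let $\delta=\|f-g\|$ and $s-t>2\delta$. Suppose two points with $f\ge s$ lie in different components of $\{f\ge t\}$. They have $g\ge s-\delta$, and they lie in different components of the smaller set $\{g\ge t+\delta\}$. ∎

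**Lemma B.3.** *Let $S_1,S_2$ be disjoint nonempty compact sets, and let $p\in S_1$, $q\in S_2$ be a closest pair in $\ell_1$. Then $\operatorname{box}(p,q)\cap(S_1\cup S_2)=\{p,q\}$.*

*Proof.* Every other point of $\operatorname{box}(p,q)$ is strictly closer to both $p$ and $q$ than they are to each other. ∎

### Proof of Theorem 3.1

*Necessity.* Suppose $B$ has live paths of both signs from $x_i$. Liveness is an open condition, so we may assume $l_i<u_i$, enlarging $B$ slightly if needed.

Lowering $u_i$ slightly changes every relevant bound on the live positive path strictly. All other contributions move in the same direction, so $\overline g$ strictly decreases. By the negative path, raising $l_i$ slightly also strictly decreases $\overline g$. The two smaller boxes cover $B$. By soundness, $\max_Bg<\overline g(B)$.

*Sufficiency.* Fix a box of radius at most $\epsilon$. Among its sub-boxes with the same value of $\overline g$, choose $B$ with the least sum of side lengths, which exists by compactness. It suffices to show that $B$ is a point, since IBP is exact on points.

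Suppose $l_i<u_i$, and let $B_{s,t}$ replace this interval by $[l_i+s,u_i-t]$. For small $\alpha>0$, continuity shows that Lemma B.1 applies to $B_{\alpha,\alpha}\subseteq B$. Thus
$$\overline g(B_{s,t})=\overline g(B)-c_-s-c_+t\qquad\text{for }(s,t)\in[0,\alpha]^2.$$
Here $c_\pm$ sums the absolute weight products over those paths from $x_i$ of sign $\pm$ whose relevant bounds are non-negative on the whole square. Minimality of $B$ gives $c_-,c_+>0$, so such paths exist for both signs.

On such a path, each relevant bound is affine in $(s,t)$. It is non-constant, because the initial part of the path contributes a nonzero slope and all contributions to that slope have the same sign. Being non-negative on the square, it is positive at the center. Both paths are therefore live on $B_{\alpha/2,\alpha/2}$, a contradiction. ∎

### Proof of Theorem 3.3

Let $t<s$, and suppose two points with $g\ge s$ lie in different components of $\Sigma=\{x\in B:g(x)\ge t\}$. In a compact metric space, distinct components are separated by a clopen set. We can thus write $\Sigma=\Sigma_1\cup\Sigma_2$ with disjoint compact sets, each containing one of the two points.

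*A chain of boxes.* Put $m=2K+1$ and $s_j=t+j(s-t)/m$. Starting from $B_{m+1}=B$, we define $B_m\supseteq\dots\supseteq B_0$ as follows. The two sets $\Sigma_r\cap B_{j+1}\cap\{g\ge s_j\}$, for $r=1,2$, are nonempty by induction. Let $p_j,q_j$ be an $\ell_1$-closest pair between them, and set $B_j=\operatorname{box}(p_j,q_j)$.

By Lemma B.3, $p_j$ and $q_j$ are the only points of $B_j$ with $g\ge s_j$. If either had $g>s_j$, so would nearby points of $B_j$. Hence
$$g(p_j)=g(q_j)=\max_{B_j}g=s_j.\tag{1}$$

*An affine step.* If a neuron is stable on $B$, its bounds keep their weak sign on all sub-boxes. Each of the remaining $2K$ bounds is monotone along the chain. It therefore takes strictly opposite signs on at most one consecutive pair of boxes. Since there are $2K+1$ pairs, Lemma B.1 applies to some $B_j\subseteq B_{j+1}$.

*Adding two peaks.* Let $P$ be the smallest box containing $B_j$ and $p_{j+1}$, and let $Q$ be the smallest box containing $B_j$ and $q_{j+1}$. The points $p_{j+1}$ and $q_{j+1}$ are opposite corners of $B_{j+1}$. So in every coordinate, one of $P,Q$ takes the lower endpoint of $B_{j+1}$ and the upper endpoint of $B_j$, and the other does the reverse. The endpoint vectors of $P$ and $Q$ thus have the same sum as those of $B_j$ and $B_{j+1}$. As $\overline g$ is affine on these boxes,
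$$\overline g(B_j)+\overline g(B_{j+1})=\overline g(P)+\overline g(Q).\tag{2}$$
By soundness and (1), the right side is at least $2s_{j+1}$. Using (1) again,
$$\operatorname{gap}(g,B_j)+\operatorname{gap}(g,B_{j+1})\ \ge\ 2s_{j+1}-s_j-s_{j+1}=\frac{s-t}{m}.$$
One of the two gaps is therefore at least $(s-t)/(4K+2)$. The largest gap over sub-boxes is attained by compactness, so taking the supremum over $s,t$ finishes the proof. ∎

### Proof of Theorem 3.4

*A monotone extension.* For a continuous $F$ on $[0,1]$ and $a,b\in[0,1]$, define
$$(TF)(a,b)=\begin{cases}\max_{x\in[1-a,\,b]}F(x)&\text{if }a+b\ge1,\\ \min_{x\in[b,\,1-a]}F(x)&\text{if }a+b\le1.\end{cases}$$
This function is continuous and nondecreasing in $a$ and $b$, and $T$ preserves order. Applying $T$ to each coordinate of $f$ in turn gives a continuous nondecreasing function $M(a,b)$ on $[0,1]^{2d}$. For every box $B=[l,u]$,
$$M(\mathbf 1-l,u)=\max_Bf,\qquad M(\mathbf 1-u,l)=\min_Bf.$$
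The graph of $M$ is defined from linear inequalities by Boolean operations and quantifiers. By Fourier–Motzkin elimination, $M$ is therefore piecewise linear.

A piecewise linear function on a closed convex set with nonempty interior is a maximum of minima of its own affine pieces (Ovchinnikov, 2002). So
$$M=\max_{\alpha}\min_{\gamma\in S_\alpha}\ell_\gamma$$
with finite index sets. Since $M$ is nondecreasing, each $\ell_\gamma$ has non-negative linear coefficients.

With max-pooling gates, and hence min gates, feed $a=\mathbf 1-x$ and $b=x$ into this formula as separate neurons. All later operations are nondecreasing. IBP therefore returns $M(\mathbf 1-l,u)$ and $M(\mathbf 1-u,l)$, which proves the last claim.

*The ReLU network.* Let $t_k=\min M+k\eta$ for $0\le k\le m=\lceil(\max M-\min M)/\eta\rceil$. Writing $\min(1,z)=1-\sigma(1-z)$, define
$$\widetilde M=t_0+\eta\sum_{k=1}^m\min\Big(1,\ \sum_\alpha\sigma\Big(1-\frac1\eta\sum_{\gamma\in S_\alpha}\sigma(t_k-\ell_\gamma)\Big)\Big).$$
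The $k$-th summand lies in $[0,1]$. It equals $1$ if $M\ge t_k$ and $0$ if $M\le t_k-\eta$. Hence $|\widetilde M-M|\le\eta$.

Let $g(x)=\widetilde M(\sigma(\mathbf 1-x),\sigma(x))$. This network has four hidden layers and size $2d+O_f(m)$. After the first hidden layer, each layer has weights of one sign, and there are four negative layers. Consequently $\overline g(B)=\widetilde M(\mathbf 1-l,u)$ and $\underline g(B)=\widetilde M(\mathbf 1-u,l)$, as required. ∎

### Bump Networks

The proofs of Theorems 3.6(ii) and 3.9(i) share a construction. Let $\omega$ be the $\ell_\infty$ modulus of continuity of $f$, and let $\rho,\eta>0$. Take a finite set $\mathcal P\subset X$ such that every point of $X$ is within $\ell_\infty$ distance $\rho$ of $\mathcal P$. Take levels $\min f=t_0<\dots<t_m$ with $t_m\ge\max f$ and spacing at most $\kappa$. Define
$$\varphi_p(x)=\sigma\Big(1-\frac1\eta\sum_i\big[\sigma(p_i-\rho-x_i)+\sigma(x_i-p_i-\rho)\big]\Big),$$
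$$g(x)=t_0+\sum_{k=1}^m(t_k-t_{k-1})\Big[1-\sigma\Big(1-\sum_{p\in\mathcal P:\,f(p)\ge t_k}\varphi_p(x)\Big)\Big].\tag{3}$$
This network has three hidden layers. The bump $\varphi_p$ equals $1$ within distance $\rho$ of $p$ and vanishes beyond distance $\rho+\eta$. So the $k$-th bracket is $1$ if $t_k\le f(x)-\omega(\rho)$, and $0$ if $t_k>f(x)+\omega(\rho+\eta)$. Therefore
$$f-\omega(\rho)-\kappa\ \le\ g\ \le\ f+\omega(\rho+\eta).\tag{4}$$
Paths through $\sigma(p_i-\rho-x_i)$ are positive, and paths through $\sigma(x_i-p_i-\rho)$ are negative.

### Proof of Theorem 3.6 and Corollary 3.7

*(i)* If $\|g-f\|\le\delta$, Lemma B.2(b) gives $\beta_\epsilon(g)\ge\beta_\epsilon(f)-2\delta$. Theorem 3.3 with $K\le N$ then gives the lower bound.

For the upper bound, fix a piecewise linear $f'$ with $\|f'-f\|\le\delta/2$. Apply Theorem 3.4 to $f'$ with $\eta=C_{f'}/N$, which is at most $\min(1,\delta/2)$ for large $N$. Considering boxes that are points gives $\|g-f'\|\le\eta$. Hence $\|g-f\|\le\delta$ and $\operatorname{gap}_\epsilon(g)\le2\eta$.

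*(ii)* Choose $0<\rho\le\min(1,\epsilon'-\epsilon)$ with $\omega(2\rho)\le\delta/2$. Choose the levels so that $\kappa\le\delta/2$ and $t_1,\dots,t_m$ are regular. For integers $n\ge1/\rho$, let $g_n$ be the network (3) with $\eta=1/n$ and $\mathcal P=\{0,\frac1n,\dots,1\}^d$. By (4), $\|g_n-f\|\le\delta$. We claim that $\operatorname{gap}_\epsilon(g_n)=0$ for all large $n$.

Otherwise, by Theorem 3.1, for infinitely many $n$ there is a box $B_n=[l,u]$ of radius at most $\epsilon$ with two live paths of opposite sign from one input $x_i$. Let the positive path pass through $\varphi_p$ and level $k$, and the negative one through $\varphi_{p'}$ and level $k'$. Then $f(p)\ge t_k$ and $f(p')\ge t_{k'}$. Write $B^\rho=(B+[-\rho,\rho]^d)\cap X$. Liveness in the three hidden layers gives the following facts.

1. In the first layer, lower bounds are relevant. So $p_i>u_i+\rho$ and $p'_i<l_i-\rho$.
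2. In the second layer, upper bounds are relevant. So $p$ and $p'$ are within distance $1/n$ of $B_n+[-\rho,\rho]^d$.
3. In the third layer, lower bounds are relevant. So the upper bounds of the bumps at level $k$ sum to less than $1$, and likewise at level $k'$. A bump centered in $B_n^\rho$ has upper bound $1$. Thus every grid point in $B_n^\rho$ has $f<\min(t_k,t_{k'})$.

Pass to a subsequence on which $i,k,k'$ are fixed and $B_n\to B$, $p\to x$, $p'\to x'$. By fact 2, $x,x'\in B^\rho$. By fact 1, $x_i-x'_i\ge2\rho$.

All sides of $B_n^\rho$ have length at least $\rho\ge1/n$. So every point of $B^\rho$ is a limit of grid points of $B_n^\rho$, and fact 3 gives $\max_{B^\rho}f\le\min(t_k,t_{k'})$. Since $f(x)\ge t_k$ and $f(x')\ge t_{k'}$, the points $x$ and $x'$ are distinct maximizers on $B^\rho$, with value $t_k=t_{k'}$.

The box $B^\rho$ has radius at most $\epsilon'$. By Lemma B.2(a), its set of maximizers is connected. This contradicts the regularity of $t_k$ and proves (ii).

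Corollary 3.7 is the case $\epsilon=1/2$, where $\beta_{\epsilon'}=\beta_{1/2}$ for every $\epsilon'>1/2$. ∎

### Proof of Theorem 3.8

Call a continuous function $F$ on a box *bi-unimodal* if $F$ and $-F$ are unimodal on every sub-box. By Theorem 3.3, $g$ is bi-unimodal on the given box. We use Lemma B.2(a) throughout. A bi-unimodal function is monotone on each axis-parallel segment, since its superlevel and sublevel sets there are intervals.

*Step 1: Eliminating a coordinate.* Let $F$ be bi-unimodal, and put $F_0(y)=F(l_1,y)$ and $F_1(y)=F(u_1,y)$. We claim that $\min(F_0,F_1)$ and $\max(F_0,F_1)$ are bi-unimodal. By symmetry, we treat only the minimum. Fix a sub-box $R$ in the variables $y$.

By monotonicity on segments, a sublevel set of $\min(F_0,F_1)$ in $R$ is the projection of a sublevel set of $F$ in $[l_1,u_1]\times R$. It is therefore connected.

A superlevel set is $A_0\cap A_1$, where $A_r=\{y\in R:F_r(y)\ge t\}$. Suppose it is disconnected. Lemma B.3 gives $p\ne q$ such that $R'=\operatorname{box}(p,q)$ meets $A_0\cap A_1$ only in $p$ and $q$. Choose $j$ with $p_j\ne q_j$, and let $R''$ be the slice of $R'$ at $y_j=(p_j+q_j)/2$.

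Each $A_r\cap R'$ is connected and contains $p$ and $q$, so it meets $R''$. Moreover, $(A_0\cup A_1)\cap R''$ is the projection of a superlevel set of $F$ in $[l_1,u_1]\times R''$, and so is connected. Its two nonempty closed parts $A_0\cap R''$ and $A_1\cap R''$ must then intersect. This is impossible, since $R''$ contains neither $p$ nor $q$.

*Step 2: No XOR.* On a rectangle, a bi-unimodal $F$ cannot be non-negative at two opposite corners and negative at the other two. If it were, $F_0-F_1$ would change sign, so $F_0(y)=F_1(y)=c$ for some $y$. By Step 1, $\min(F_0,F_1)$ is monotone. It is negative at both ends, so $c<0$. Likewise, $\max(F_0,F_1)$ is monotone and non-negative at both ends, so $c\ge0$. This is a contradiction.

*Step 3: Sorting.* For $w\in\{0,1\}^k$, let $g_w$ arise from $g$ by eliminating $x_1,\dots,x_k$ in this order. We use the maximum when $w_j=1$ and the minimum when $w_j=0$. By Step 1, each $g_w$ is bi-unimodal. Define $h_k(w,v)=\mathbf 1[g_w(v)\ge0]$ at the corners $v$ of the remaining box.

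Then $h_0=h$, and $h_k$ is monotone in its first $k$ coordinates. It arises from $h_{k-1}$ by sorting the two values on each edge in direction $k$. This preserves the mean and $\operatorname{Inf}_k$.

For $i\ne k$, consider a square in directions $i,k$ whose two $k$-edges carry the values $(a_0,a_1)$ and $(b_0,b_1)$. Before sorting, $|a_0-b_0|+|a_1-b_1|$ of its $i$-edges have differing labels. After sorting, the number is $|a_0+a_1-b_0-b_1|$. The two numbers agree unless the square is an XOR pattern. Step 2 excludes this for $i>k$, and monotonicity excludes it for $i<k$. Thus the monotone function $h_d$ has the same mean and influences as $h$.

For monotone $h_d$ we have $\operatorname{Inf}_i(h_d)=\mathbb E[(2h_d(v)-1)(2v_i-1)]$. By Cauchy–Schwarz, the influences sum to at most $\sqrt d$. Hence some $i$ has $\operatorname{Inf}_i(h)\le1/\sqrt d$. On each $i$-edge where $h$ is constant, it disagrees with parity at one endpoint. So it disagrees on at least a fraction $(1-1/\sqrt d)/2$ of the corners. ∎

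### Proof of Theorem 3.9

*(i)* Use the network (3) with $\mathcal P=8\epsilon\mathbb Z^d\cap X$, $\rho=9.5\epsilon$, $\eta=\epsilon$, and $\kappa=\Lambda\epsilon$. By (4), the error is at most $11\Lambda\epsilon$.

Suppose a path through $\sigma(p_i-\rho-x_i)$ and $\varphi_p$ is live, for $g$ or for $-g$. The relevant bound of the first neuron is $p_i-\rho-y$ for an endpoint $y\in\{l_i,u_i\}$. It is positive, and it is less than $\eta$ because the relevant bound of $\varphi_p$ is positive. So $y$ lies in the *rising segment* $(p_i-\rho-\eta,\,p_i-\rho)$. Similarly, a live path through $\sigma(x_i-p_i-\rho)$ puts an endpoint in the *falling segment* $(p_i+\rho,\,p_i+\rho+\eta)$.

Modulo $8\epsilon$, these segments are $(5.5\epsilon,6.5\epsilon)$ and $(1.5\epsilon,2.5\epsilon)$. They are $3\epsilon$ apart, so no interval of length at most $2\epsilon$ meets both kinds. Theorem 3.1 now gives invariance.

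The function $\Lambda|x_1-\frac12|$ has $\beta_\epsilon\ge\Lambda\epsilon$, while an invariant network has $\beta_\epsilon=0$ by Theorem 3.3. Lemma B.2(b) gives the lower bound.

*(ii)* Put $H=12(d+1)\epsilon$. If $H\ge1$, a constant network suffices, so assume $H<1$. Write $\operatorname{clip}(z)=1-\sigma(1-\sigma(z))$. For $j=0,\dots,d$, let $Z_j=12j\epsilon+H\mathbb Z$, and define for $y\in[0,1]$
$$r_j(y)=\sum_{c\in Z_j}\sigma\Big(1-\frac{\sigma(c+\epsilon-y)+\sigma(y-c-8\epsilon)}{\epsilon}\Big),$$
$$s_j(y)=\operatorname{clip}\Big(H\sum_{c\in Z_j:\ 0\le c+4\epsilon\le1}\operatorname{clip}\Big(\frac{y-c-4\epsilon}{\epsilon}\Big)\Big).$$
In $r_j$, we omit the terms that vanish on $[0,1]$.

Each term of $r_j$ is a trapezoid. It rises on $(c,c+\epsilon)$, equals $1$ on $[c+\epsilon,c+8\epsilon]$, and falls on $(c+8\epsilon,c+9\epsilon)$. The function $s_j$ is a staircase with values in $[0,1]$ and $|s_j(y)-y|\le H$. We apply it coordinatewise to $x\in X$.

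Let $\kappa=\Lambda H$, $t_k=\min f+k\kappa$, and $m=\lceil1/H\rceil$, so that $t_m\ge\max f$. Define
$$g(x)=t_0+\kappa\sum_{k=1}^m\min\Big(1,\sum_{j=0}^d\sigma\Big(\operatorname{clip}\Big(\frac{f(s_j(x))-t_{k-1}}{\kappa}\Big)-\sum_i r_j(x_i)\Big)\Big).$$
We call the outer ReLU neurons in the sum over $j$ the *gates* of grid $j$. The network contains $d+1$ copies of $f$ and $O(d^2/H)=O(d/\epsilon)$ other neurons.

*Approximation.* The trapezoids of different grids have disjoint supports. There are $d$ coordinates and $d+1$ grids, so at every $x$ some $j$ has $\sum_ir_j(x_i)=0$. Also, $|f(s_j(x))-f(x)|\le\kappa$ for every $j$. The $k$-th summand is therefore $1$ if $t_k\le f(x)-\kappa$, and $0$ if $t_{k-1}\ge f(x)+\kappa$. This gives $\|g-f\|\le2\kappa=24(d+1)\Lambda\epsilon$.

*Invariance.* Fix a box of radius at most $\epsilon$, and consider paths from $x_i$ in $g$ or in $-g$.

A live path through $s_j$ would put an endpoint of $[l_i,u_i]$ in some $(c+4\epsilon,c+5\epsilon)$ with $c\in Z_j$. Then $[l_i,u_i]\subseteq[c+\epsilon,c+8\epsilon]$, so IBP gives $\sum_{i'}r_j(x_{i'})$ a lower bound of at least $1$. The upper bound of a clip is at most $1$. Both pre-activation bounds of every gate of grid $j$ are thus non-positive. Since the path passes through such a gate, it is not live.

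All live paths therefore pass through trapezoids. As in (i), a live path of one sign puts an endpoint in a rising segment, and a live path of the other sign puts an endpoint in a falling segment. Modulo $12\epsilon$, these segments are $(0,\epsilon)$ and $(8\epsilon,9\epsilon)$, which are at least $3\epsilon$ apart. So both signs cannot occur, and Theorem 3.1 shows that $g$ is propagation invariant at radius $\epsilon$. ∎
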